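# OPTIMALITY CONDITIONS AND SMALL CERTIFICATES FOR THE EUCLIDEAN $C_M$-EMBEDDED PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xia, Strodiot and Nguyen characterized the locally largest Euclidean balls in a non-convex region when the touching points are all of closed type or all of strict open type. Here the types are arbitrary. For finitely many touching points we give a multiplier rule that contains both of their conditions. It is necessary and sufficient in the plane, and in every dimension when the region is rotationally symmetric about the normal near each touching point.

For a semialgebraic region in $\mathbf R^3$, a center is locally optimal if and only if the boundary near at most eight touching points already makes it so, and eight cannot be lowered. For a semialgebraic region in $\mathbf R^n$, $n\ge3$, a solution with quadratic growth constant $c\le1$ is certified by $O_n(c^{-(n-3)/2})$ touching points. This exponent is sharp.

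**Keywords.** Design centering, lineality space, $C_M$-embedded problem, Helly-type theorem.

## INTRODUCTION

Let $S\subset\mathbf R^n$, $n\ge2$, be compact with nonempty interior, and let $D=\mathbf R^n\setminus\operatorname{int}S$. With the Euclidean norm, the $C_M$-embedded problem is

$$\max_{x\in S}\varphi(x),\qquad \varphi(x)=\min_{y\in D}\|x-y\|^2 .$$

Equivalently, one seeks a largest ball contained in $S$. The points of $D$ nearest to $x$ are the *touching points*.

Following [2] and [3], Xia, Strodiot and Nguyen [1] obtained two exact tests in terms of the cone $N$ and the space $L$ listed below.

- If every touching point is of strict open type (the boundary bends away from the ball), then $x$ is locally optimal if and only if $N=\{0\}$ [1, Condition 2.3].
- If every touching point is of closed type (the boundary bends toward the ball), then $x$ is locally optimal if and only if $L\ne\{0\}$ [1, Condition 2.7].

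By the theorems of Steinitz and Carathéodory, optimality is then due to at most $2n$, respectively $n+1$, touching points. For mixed types the ball may be able to grow only along a curved path. For that situation [1] has only a reformulation of the definition and an approximate test.

Second-order conditions [4] decide optimality when the relevant quadratic terms do not vanish. The Morse theory of distance functions [5]–[7] decides it at nondegenerate critical points, which have at most $n+1$ touching points. Arnal [8] treats degenerate configurations when the obstacle is a finite set.

Bounded local certificates are known for line transversals [9], [10], and our notion of certificate is modelled on the pinnings studied there. The bound in [9] is also eight. It concerns a line and polytopes with no facet coplanar with the line, and its proof uses a quadratic term common to all constraints, which is not available here. The use of nets in Theorem 1.9 follows the approximation of convex bodies and of coverings by balls [11], [12], where the exponent is $(n-1)/2$.

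The purpose of this paper is to remove the assumption on types.

- Theorem 1.2, for finitely many touching points, contains both tests of [1]. It is exact in the plane and for rotationally symmetric contacts, even when the quadratic terms cancel. Otherwise a gap may remain between its necessary and its sufficient part.
- Theorem 1.7 reduces local optimality in $\mathbf R^3$ to eight touching points. It assumes only that $S$ is tame, as defined below. The boundary may be nonsmooth and may osculate the ball, and the touching set may be infinite.
- Theorem 1.9 gives the bound $C_nc^{-(n-3)/2}$ for tame regions in $\mathbf R^n$, $n\geq 3$, under quadratic growth with constant $c\le1$.

Section 2 shows that the number eight and the exponent are optimal, and that Theorem 1.7 fails for general $C^\infty$ regions. To our knowledge these bounds are new.

Fix $x\in\operatorname{int}S$. After a translation and a dilation, **$x=0$ and $\varphi(x)=1$**. We use the following notation.

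- $Y=\{y\in D:\|y\|=1\}$ is the set of touching points.
- $N=\{h:\langle y,h\rangle\le0\ \ \forall y\in Y\}$ is the cone $N^+(x;Y(x))$ of [1].
- $L$ is the largest subspace contained in the conical hull of $Y$.
- $D(Z,\delta)=\{y\in D:\operatorname{dist}(y,Z)\le\delta\}$, and $B(a,R)$ is a closed ball.
- $C_n$ denotes positive constants depending only on $n$.
- $S$ is *tame* if it is semialgebraic or, more generally, definable in an o-minimal structure on the real field [13]. Then every subset of $\mathbf R$ described by a first-order formula in $S$ and polynomials is a finite union of points and intervals.

Besides Carathéodory's theorem, we use four classical results [14]–[16].

- *Helly:* compact convex sets in $\mathbf R^m$ with empty intersection include at most $m+1$ with empty intersection.
- *Steinitz:* a set that positively spans $\mathbf R^m$ contains at most $2m$ vectors that do so.
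- *Carver:* $Az<b$ is solvable unless some $\lambda\ge0$, $\lambda\neq0$, has $\lambda^TA=0$ and $\lambda^Tb\le0$.
- *Hoffman:* for fixed $A$, a solvable system $Az\le b$ has a solution of norm at most $C_A\|b\|$.

## 1. OPTIMALITY CONDITIONS FOR TOUCHING POINTS OF ARBITRARY TYPE

A set $A\subset D$ *covers* $z$ *with margin* $\gamma\ge0$ if

$$\|z-y\|^2\le1-\gamma\|z\|^2\quad\text{for some }y\in A .$$

The margin is $0$ unless stated otherwise. Thus $x$ is locally optimal if and only if $D$ covers a neighborhood of $0$.

A set $Z\subset Y$ *certifies* $x$ if, for every $\delta>0$, $D(Z,\delta)$ covers a neighborhood of $0$. In other words, $x$ stays locally optimal when only arbitrarily small pieces of $D$ around $Z$ are kept.

The set $Z$ *blocks* a unit vector $v$ if, for every $\delta>0$, there is $\eta>0$ such that $D(Z,\delta)$ covers all points $tu$ with $0\le t\le\eta$ and $\|u-v\|\le\eta$. Both notions are also used with a margin. By compactness of the sphere, **a set that blocks every unit vector certifies $x$**, with the same margin.

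**Lemma 1.1.**

(a) Let $0\ne z_k\to0$ and $z_k/\|z_k\|\to v$, and let $y_k\in D$ cover $z_k$. Then every limit point $y$ of the bounded sequence $(y_k)$ satisfies $y\in Y$ and $\langle y,v\rangle\ge0$.

(b) If every $D(Z,\delta)$ contains a touching point $y$ with $\langle y,v\rangle>0$, then $Z$ blocks $v$ with any margin.

(c) If $D$ covers a neighborhood of $0$ with margin $\gamma$, then $L\neq\{0\}$, and each unit vector $h\in N$ is blocked by $Y\cap h^\perp$ with margin $\gamma$.

(d) $Y\cap L$ positively spans $L$, and $N\subset L^\perp$. Moreover, $N=\{0\}$ if and only if $L=\mathbf R^n$.

(e) Let $L=\mathbf Re$ with $\|e\|=1$. If $h$ is interior to $N$ relative to $e^\perp$, then $Y\cap h^\perp=\{\pm e\}$.

*Proof.* For (a), note that $1\le\|y_k\|\le1+\|z_k\|$ and $2\langle y_k,z_k\rangle\ge\|y_k\|^2-1+\|z_k\|^2>0$. For (b), expand $\|tu-y\|^2$.

In (c), part (a) shows that no $v$ has $\langle y,v\rangle<0$ on all of $Y$. Hence $0\in\operatorname{conv}Y$ and $L\ne\{0\}$. Also by (a), the points that cover $tu$ approach $Y\cap h^\perp$ as $t\downarrow0$ and $u\to h$.

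For (d), a point of $Y$ that has positive weight in a nonnegative combination lying in $L$ belongs to $L$ itself. The inclusion $N\subset L^\perp$ is clear. If $N=\{0\}$, the conical hull of $Y$ is dense and convex, so it is $\mathbf R^n$.

For (e), suppose $y\in Y\cap h^\perp$ has projection $u\neq0$ on $e^\perp$. Then $h+\varepsilon u\notin N$ for all $\varepsilon>0$, so $h$ is not interior. □

We first suppose that $Y$ is finite. Fix $\delta<1/2$ smaller than the distances between touching points, and put

$$\Lambda=\Big\{\lambda\in\mathbf R_+^Y:\ \sum\lambda_y=1,\ \sum\lambda_yy=0\Big\}.$$

For a unit vector $h\in N$ and $0<\eta\le1$, let $W=\{v:\|v\|=1,\ \|v-h\|<\eta\}$. Every $\lambda\in\Lambda$ is supported on $Y\cap h^\perp$. For $y\in Y\cap h^\perp$ define

$$\alpha_y(\rho)=\sup\{\langle y,z\rangle: z\in\rho W\text{ is not covered by }D(y,\delta)\},$$

$$\beta_y(\rho)=\inf\{\langle y,z\rangle: z\in\rho W\text{ is covered by }D(y,\delta)\}.$$

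Let $\varepsilon>0$, and let $\|z\|=\rho$ be small. Then $z$ is covered by $y$ if $\langle y,z\rangle\ge\varepsilon\rho$. By Lemma 1.1(a), it is not covered by $D(y,\delta)$ if $\langle y,z\rangle\le-\varepsilon\rho$. So $\alpha_y$ and $\beta_y$ are finite for small $\rho$, and both are $o(\rho)$. Consider the conditions

$$\min_{\lambda\in\Lambda}\sum\lambda_y\alpha_y(\rho)\le0\quad\text{for all small }\rho>0,\tag{1.1}$$

$$\min_{\lambda\in\Lambda}\sum\lambda_y\beta_y(\rho)\le0\quad\text{for all small }\rho>0,\tag{1.2}$$

where $\min\emptyset=+\infty$. Call $y$ *axial* if $D(y,\delta)$ is invariant under all orthogonal maps fixing $y$.

**Theorem 1.2.** Suppose that $Y$ is finite.

(i) If for every unit $h\in N$ condition (1.1) holds for some $\eta$, then $x$ is locally optimal.

(ii) If $x$ is locally optimal, then (1.2) holds for every unit $h\in N$ and every $\eta$.

(iii) If $n=2$ or $y$ is axial, then $\alpha_y\le\beta_y$.

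*Proof.* (i) Suppose $z\in\rho W$ is not covered by $D$, with $\rho$ small. Uncovered points form an open set, and $\langle y,\cdot\rangle$ has no local maximum on $\rho W$ when $y\perp h$. Hence $\langle y,z\rangle<\alpha_y(\rho)$ for all $y\in Y\cap h^\perp$. Averaging with the minimizer in (1.1) gives $0<0$. So $D$ covers a truncated cone about each $h\in N$. Lemma 1.1(b) handles the other directions, and compactness finishes the argument.

(ii) Suppose (1.2) fails along a sequence $\rho_k\downarrow0$. By Carver's theorem the system

$$\langle y,z\rangle<\beta_y(\rho_k),\qquad y\in Y\cap h^\perp,$$

is solvable. Lower the right-hand sides by a sufficiently small amount and apply Hoffman's theorem. This gives a solution $z_k$ with $\|z_k\|=o(\rho_k)$.

Adding a positive multiple of $h$ gives a solution $z_k'$ of norm $\rho_k$, and $z_k'/\rho_k\to h$. For large $k$ it lies in $\rho_kW$ and is not covered by $D(Y\cap h^\perp,\delta)$. This contradicts Lemma 1.1(c).

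(iii) Let $z,z'\in\rho W$ with $\langle y,z'\rangle\ge\langle y,z\rangle$, and let $y'\in D(y,\delta)$ cover $z$. It suffices to show that $z'$ is covered. Let $\theta,\omega,\omega'$ be the angles that $y',z,z'$ make with $y$. Then $\theta<\pi/6<\omega'\le\omega<5\pi/6$.

If $n=2$, then $z$ and $z'$ lie on the same side of $\mathbf Ry$, so $\angle(y',z')\le\angle(y',z)$. If $y$ is axial, move $y'$ by a symmetry to a point $y''$ of the half-plane that is bounded by $\mathbf Ry$ and contains $z'$. Then $\angle(y'',z')=\omega'-\theta\le\angle(y',z)$. In both cases $z'$ is covered, since $\|z'\|=\|z\|$. □

**Remark 1.3.** Theorem 1.2 contains the two tests of [1]. In both of them the touching points are isolated, so $Y$ is finite.

At a point $y$ of closed type, $D$ contains a neighborhood of $y$ in the hyperplane $\langle y,\cdot\rangle=1$. This piece covers all small $z$ with $\langle y,z\rangle\ge0$, so $\alpha_y\le0$. If all touching points are of this type, $x$ is therefore locally optimal exactly when $\Lambda\neq\emptyset$, that is, when $L\ne\{0\}$.

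Near a point $y$ of strict open type, $D\setminus\{y\}$ lies in the half-space $\langle y,\cdot\rangle>1$. For small $\delta$, no $z\ne0$ with $\langle y,z\rangle\le0$ is covered by $D(y,\delta)$, so $\beta_y>0$ by compactness. If all touching points are of this type, (1.2) never holds, and $x$ is locally optimal exactly when $N=\{0\}$.

**Optimality Condition 1.4**

Suppose that $Y$ is finite, and that $n=2$ or all touching points are axial. Then $x$ is locally optimal if and only if (1.2) holds, with $\eta=1$, for every unit $h\in N$.

In particular, suppose that near each $y\in Y$ the boundary is a piece of a sphere or hyperplane of curvature $\kappa_y<1$, counted positive when it bends toward $x$. Then $x$ is locally optimal if and only if

$$N=\{0\}\qquad\text{or}\qquad\max_{\lambda\in\Lambda}\sum_y\lambda_y\frac{\kappa_y}{1-\kappa_y}\ge0 .\tag{1.3}$$

Indeed, for $\kappa_y\neq0$ the sphere has center $(1-1/\kappa_y)y$. Expanding the squared distance to this center shows that a small $z$ is covered by $D(y,\delta)$ exactly when

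$$\langle y,z\rangle\ge-\frac{\kappa_y}{2(1-\kappa_y)}\|z\|^2 .$$

The same criterion holds for $\kappa_y=0$. The cases in which the maximum in (1.3) is nonzero also follow from second-order theory [4]. The theorem decides the case of equality as well.

We now drop both symmetry and finiteness of $Y$. The main step is a covering lemma for discs. Call a quadruple of unit vectors in a plane *admissible* if it has one of the forms

- $(u_1,u_2,u_3,u_3)$;
- $(e,-e,u,u')$, with $u$ and $u'$ on opposite closed sides of the line $\mathbf Re$.

The admissible quadruples form a compact set.

**Lemma 1.5.** Let $0<\delta\le1/8$ and $0<\sigma\le\delta/500$. Suppose a family of closed discs $B(a,R)\subset\mathbf R^2$, compact as a set of pairs $(a,R)$, covers $B(0,\sigma)$, and that all centers satisfy $|\,\|a\|-1|\le\delta$. Then there is an admissible quadruple $Z$ such that the discs centered within $3\delta$ of $Z$ cover the interior of $B(0,\sigma)$.

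*Proof. Step 1: normalization.* Add the unit discs centered on the circle $\|a\|=1+\sigma$. They miss the interior of $B(0,\sigma)$, so it suffices to treat the enlarged family, which covers $B(0,1)$.

Let $P(w)=\min(\|w-a\|^2-R^2)$, the minimum being over the family. Let $q$ maximize $P$ on $B(0,1)$, and put $\mu=P(q)\le0$.

If $P(0)\le-3\sigma$, the disc attaining $P(0)$ contains $B(0,\sigma)$ and we are done. Otherwise $\mu>-3\sigma$. When $\|q\|>\sigma$, the added discs give

$$\mu\le(1+\sigma-\|q\|)^2-1\le\sigma-\|q\|.$$

Hence $\|q\|<4\sigma$.

Replace each $R^2$ by $R^2+\mu$, discarding the discs for which this is negative. The shrunken discs form a compact family and still cover $B(0,1)$. None of them contains $q$ in its interior.

Move the origin to $q$ and put $s=5\sigma\le\delta/100$. The original small disc now lies in $B(0,s)$, and all centers satisfy $1/2\le\|a\|\le2$. Since $R\le\|a\|$,

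$$\langle a,w\rangle>0\quad\text{whenever }0\neq w\in B(a,R).\tag{1.4}$$

*Step 2: three discs, or a nearly antipodal pair.* Call a disc *active* if it passes through $0$. For any $v\neq0$, take a limit of discs containing $tv$ as $t\downarrow0$. By (1.4) this gives an active disc with $\langle a,v\rangle\ge0$. So $0$ lies in the convex hull of the active centers, and hence in a possibly degenerate triangle $T$ with active vertices.

If $B(0,s)\subset T$, then each $w\in B(0,s)$ satisfies $\langle a,w\rangle\ge s\|w\|\ge\|w\|^2/2$ for some vertex $a$. Three discs then cover $B(0,s)$, and a quadruple of the first form will do.

Otherwise a side $[a^+,a^-]$ of $T$ meets $B(0,s)$. Choose axes in which this side is vertical, so that

$$|a_1^\pm|\le s,\qquad a_2^+>0>a_2^- .$$

Let $Q=[-s,s]^2$, which is covered by the family. Call a disc *upper* if $|a_1|\le\delta$ and $a_2>0$, and *lower* if $|a_1|\le\delta$ and $a_2<0$. These discs satisfy $|a_2|-s\ge2/5$. Each of the two families is compact, so its union is closed.

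Let $p,w\in Q$, $v=w-p$ and $m=(p+w)/2$. If a disc contains $p$ but not $w$, then

$$(a_1-m_1)v_1+(a_2-m_2)v_2<0 .\tag{1.5}$$

Suppose also that $v_1\ge0$ and $a_1\ge-js$, where $j\geq0$. Then (1.5) gives

$$v_2<\tfrac52(j+1)s\,v_1\ \ \text{(upper disc)},\qquad -v_2<\tfrac52(j+1)s\,v_1\ \ \text{(lower disc)}.\tag{1.6}$$

*Step 3: one more disc on each side.* Let $V$ be the set of $w\in Q$ with $w_1\ge0$ that lie in no upper or lower disc. We show that $V$, if nonempty, lies in a single disc with $a_1\ge\delta$.

Applying (1.6) with $p=0$ and the discs centered at $a^\pm$ gives $|w_2|<5sw_1$ on $V$. By (1.4),

$$a_1>-10s\ \text{ for every disc containing a point with } w_1>0,\ |w_2|\le5sw_1.\tag{1.7}$$

Put $\tau=\inf_Vw_1$. We claim that some $p\in Q$ with $p_1=\tau$ lies in both an upper and a lower disc, each with $a_1\ge-10s$.

If $\tau=0$, take $p=0$. If $\tau>0$, the segment $\{\tau\}\times[-5s\tau,5s\tau]$ misses $V$, since a point of $V$ on it could be moved slightly to the left. By (1.6), its top end lies in the disc centered at $a^+$, and its bottom end in the disc centered at $a^-$. By connectedness, some point $p$ of the segment lies in both an upper and a lower disc. Now (1.7) proves the claim.

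By (1.6), every $w\in V$ satisfies

$$|v_2|<28s\,v_1,\qquad v=w-p.$$

A sequence in $V$ whose first coordinates tend to $\tau$ therefore converges to $p$. Each of its terms lies in a disc that is neither upper nor lower, and by (1.7) this disc has $a_1>\delta$. A limit disc contains $p$ and has $a_1\ge\delta$. If it missed some $w\in V$, then (1.5) would give

$$0>(\delta-s)v_1-(2+s)\,28s\,v_1\ge(\delta-58s)v_1>0,$$

which is absurd. By symmetry, one disc with $a_1\le-\delta$ covers what remains of the left half of $Q$.

Finally, move the origin back, and let $e$ be the vertical unit vector. The upper and lower centers satisfy $|a_1|\le\delta+4\sigma$, so they are within $3\delta$ of $\pm e$. The two extra centers lie on opposite sides of $\mathbf Re$. Normalize them to get $u$ and $u'$, using $e$ in place of a disc that was not needed. □

**Lemma 1.6.** Let $n=3$, let $S$ be tame, and let $x$ be locally optimal. Then each unit $h\in N$ is blocked by a set $Z_h\subset Y\cap h^\perp$ with $0\in\operatorname{conv}Z_h$. This set either has at most three points, or has four points and positively spans $h^\perp$.

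*Proof.* Fix $\delta\le1/8$. By Lemma 1.1(c) there is $\eta>0$ such that $A=D(Y\cap h^\perp,\delta)$ covers

$$\Delta_t=\{th+w:\ w\perp h,\ \|w\|\le\eta t\}$$

for all small $t>0$. The unit balls centered at the points $y\in A$ cut the plane of $\Delta_t$ in a compact family of discs. Identify this plane with $h^\perp$. The centers $a$ are then the projections of the points $y$, so $\|y-a\|\le\delta$ and $|\,\|a\|-1|\le\delta$.

By Lemma 1.5, for each small $t$ there is an admissible quadruple $Z_t$ in $h^\perp$ such that $D(Z_t,4\delta)$ covers the relative interior of $\Delta_t$. Since the covered set is closed, it covers $\Delta_t$.

Take a finite $\delta$-net in the set of admissible quadruples. For each member $Z$ of the net, consider the set of $t>0$ for which $D(Z,5\delta)$ covers $\Delta_t$. By tameness it is a finite union of points and intervals. These finitely many sets together contain all small $t$, so one of them does. Call the corresponding quadruple $Z^\delta$.

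Let $Z^*$ be a limit of $Z^{\delta_k}$ along a sequence $\delta_k\downarrow0$. For any $\delta'>0$ we have $D(Z^*,\delta')\supset D(Z^{\delta_k},5\delta_k)$ for large $k$. Hence $D(Z^*,\delta')$ covers a truncated cone about $h$.

A unit vector outside $Y$ has positive distance from $D$ and can be deleted from $Z^*$. The remaining set $Z_h$ blocks $h$. If it has four distinct points, they are $\pm e$ and one point on each open side of $\mathbf Re$, so they positively span $h^\perp$.

Suppose $0\notin\operatorname{conv}Z_h$. Then some $v\perp h$ has $\langle y,v\rangle<0$ on $D(Z_h,\delta)$ for small $\delta$. Since $h\in N$, every touching point in this set satisfies $\langle y,h+\varepsilon v\rangle<0$ for all $\varepsilon>0$. By Lemma 1.1(a), the set does not cover $t(h+\varepsilon v)$ for small $t$. For small $\varepsilon$ this contradicts the fact that $Z_h$ blocks $h$. □

**Theorem 1.7.** Let $n=3$ and let $S$ be tame. If $x$ is locally optimal, then it is certified by at most eight touching points. Six suffice unless $N$ is a line.

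*Proof.* By Lemma 1.1(c), $\dim L\ge1$.

*Case $\dim L=3$.* By Steinitz's theorem, at most six touching points positively span $\mathbf R^3$. They block every direction.

*Case $\dim L=2$.* Here $N$ is a ray or a line. Let $h\in N$ be a unit vector, so that $h^\perp=L$.

If $Z_h$ does not positively span $L$, it consists of an antipodal pair and at most one more point. By Lemma 1.1(d) we can add a point of $Y\cap L$ on each side of the pair that lacks one. In every case we obtain at most four points that contain $Z_h$ and positively span $L$.

These points block every unit vector except possibly $-h$. That vector is blocked by one touching point if $-h\notin N$, and by $Z_{-h}$ if $N$ is a line. The total is at most five or eight, respectively.

*Case $L=\mathbf Re$.* The touching points $\pm e$ block all directions outside the plane $e^\perp$. Let $K$ be the convex cone generated by the projections of $Y$ on this plane. It contains no line, since otherwise $\dim L\ge2$. So $\overline K$ is $\{0\}$, a ray, a pointed sector or a half-plane, and $N$ is its polar cone in $e^\perp$.

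For each of the at most two boundary rays of $\overline K$, choose touching points whose projections are nonzero and converge in direction to that ray. Let $y^*$ be a limit point of these touching points. By Lemma 1.1(b), $\{y^*\}$ blocks every unit $v\in e^\perp$ that makes an acute angle with the ray.

If $\overline K$ is not a half-plane, these at most two points block all unit vectors of $e^\perp\setminus N$. If it is a half-plane, then $N$ is a ray $\mathbf R_+h$, and one further touching point takes care of $-h$.

Now let $h\in N$ be a unit vector. Since $0\in\operatorname{conv}Z_h$ and $L=\mathbf Re$, we have $\pm e\in Z_h$. Since $\dim L=1$, the set $Z_h$ does not positively span a plane, so it has at most one other point. By Lemma 1.1(e), it has none when $h$ is interior to $N$ relative to $e^\perp$.

At most two unit vectors of $N$ are not interior, and only one in the half-plane case. The total is at most $2+2+2$ or $2+3+1$. □

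A set that certifies $x$ obviously makes it locally optimal. Theorem 1.7 and its proof therefore give the following.

**Optimality Condition 1.8**

Suppose that $n=3$ and $S$ is tame. Then $x$ is locally optimal if and only if some set of at most eight touching points certifies it. This happens exactly in the following cases.

1. $N=\{0\}$.
2. $\dim L=2$, and each of the one or two unit vectors of $N$ is blocked by at most four touching points.
3. $L=\mathbf Re$, the pair $\{\pm e\}$ blocks each unit vector interior to $N$ relative to $e^\perp$, and each other unit vector of $N$ is blocked by this pair together with at most one more touching point.

In higher dimensions the size of a certificate is governed by the rate at which $\varphi$ decreases. The constant $c$ below is unaffected by our normalization.

**Theorem 1.9.** Let $n\ge3$, let $S$ be tame, and let $0<c\le1$. Suppose that

$$\varphi(z)\le\varphi(x)-c\|z-x\|^2\quad\text{for all $z$ near }x.\tag{1.8}$$

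Then $x$ is certified, with margin $c/4$, by at most $C_n\,c^{-(n-3)/2}$ touching points.

*Proof.* Throughout the proof, blocking has margin $c/4$. Put $\varepsilon=\sqrt c/4$ and

$$g_y(z)=2\langle y,z\rangle-\|y\|^2+1.$$

The function $g_y$ is affine, and $y$ covers $z$ with margin $\gamma$ exactly when $g_y(z)\ge(1+\gamma)\|z\|^2$.

*Step 1: for each unit $h$, a set $X_h$ of at most $n$ touching points blocks all unit $v$ with $\|v-h\|\le\varepsilon$.*

Let $\Delta_t=\{th+w: w\perp h,\ \|w\|\le t\}$, and fix $\delta>0$. For small $t$, every point of $D$ covering a point of $\Delta_t$ lies in $D(Y,\delta)$. By (1.8), the compact convex sets

$$\{z\in\Delta_t:\ g_y(z)\le(1+3c/4)t^2\},\qquad y\in D(Y,\delta),$$

have empty intersection. Helly's theorem in dimension $n-1$ gives a tuple $X\in Y^n$, depending on $t$, such that

$$\max_{y\in D(X,\delta)}g_y(z)>(1+3c/4)t^2\qquad\forall z\in\Delta_t .\tag{1.9}$$

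Take a finite $\delta$-net of $Y^n$. By tameness, as in Lemma 1.6, one member of the net satisfies (1.9) for all small $t$, with $2\delta$ in place of $\delta$. Let $X_h$ be a limit of these members along a sequence $\delta\downarrow0$. For every $\delta>0$ it satisfies (1.9) for all small $t$.

If $z=th+w$ with $\|w\|\le2\varepsilon t$, then

$$(1+c/4)\|z\|^2\le(1+c/4)^2t^2\le(1+3c/4)t^2 .$$

This cone contains in its interior every unit $v$ with $\|v-h\|\le\varepsilon$, which proves Step 1.

*Step 2: $\dim L\ge2$.* At most $2n$ touching points positively span $L$, and they block all directions outside $L^\perp$. The unit sphere of $L^\perp$ is empty or has dimension at most $n-3$. It therefore has an $\varepsilon$-net of at most $C_n\varepsilon^{-(n-3)}$ points. Add the sets $X_h$ for $h$ in this net.

*Step 3: $L=\mathbf Re$.* By Lemma 1.1(c) this is the only other case. Put $E=e^\perp$. Interiors and boundaries below are relative to $E$.

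By Lemma 1.1(b), (c) and (e), the pair $\pm e$ blocks all directions outside $E$ and all directions interior to $N$. So we may assume $N\ne E$. Also $N\neq\{0\}$, by Lemma 1.1(d). Let $\Sigma$ be the set of unit vectors of $N$, and let $\Gamma\subset\Sigma$ consist of those on the boundary of $N$.

We claim that $\Gamma$ has an $\varepsilon/2$-net $H$ with

$$|H|\le C_n\varepsilon^{-(n-3)}.\tag{1.10}$$

Let $H$ be a maximal subset of $\Gamma$ with mutual distances greater than $\varepsilon/2$. The points

$$\tfrac12(1+j\varepsilon)h,\qquad h\in H,\quad j=0,1,\dots,\lfloor1/\varepsilon\rfloor,$$

are $\varepsilon/4$-separated and lie on the boundary of the convex set $N\cap B(0,1)$. This boundary is the image of the sphere of radius $2$ in $E$ under the nearest-point map, which is $1$-Lipschitz. That sphere has dimension $n-2$. Hence $|H|/\varepsilon\le C_n\varepsilon^{-(n-2)}$, which is (1.10).

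For a unit $v\in E\setminus N$, a nearest point of $\Sigma$ lies in $\Gamma$. So the sets $X_h$, $h\in H$, together with $\pm e$, block all unit $v\in E$ with $\operatorname{dist}(v,\Sigma)\le\varepsilon/2$.

To treat the remaining directions, let

$$\Gamma'=\{v\in E:\ \|v\|=1,\ \operatorname{dist}(v,\Sigma)=\varepsilon/2\}.$$

This set lies within $\varepsilon$ of $H$, so it has an $\varepsilon/8$-net $H'\subset\Gamma'$ with $|H'|\le C_n|H|$. For $v\in H'$ we have

$$\operatorname{dist}(v,N)\ge\tfrac12\operatorname{dist}(v,\Sigma)=\varepsilon/4,$$

so $B(v,\varepsilon/8)\cap E$ misses $N$. By Helly's theorem, at most $n$ of the inequalities $\langle y,\cdot\rangle\le0$, $y\in Y$, already exclude this ball.

We obtain $Z'\subset Y$ with $|Z'|\le n|H'|$ such that the convex cone

$$N'=\{v\in E:\langle y,v\rangle\le0\ \ \forall y\in Z'\}\supset N$$

misses $\Gamma'$. Fix $h_0\in\Sigma$, and let $v\in E$ be a unit vector with $v\neq-h_0$ and $\operatorname{dist}(v,\Sigma)>\varepsilon/2$. The shorter arc from $h_0$ to $v$ meets $\Gamma'$, so $v\notin N'$. Thus $Z'$ blocks $v$.

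If $-h_0$ is still not blocked, it lies outside $N$, and one more touching point blocks it. In all we have used at most $C_n\varepsilon^{-(n-3)}$ points. □

## 2. OTHER RESULTS

This section shows that the bounds of Section 1 cannot be improved, even for regions defined by one $C^2$ constraint. The examples come from prescribing the set of feasible centers.

**Lemma 2.1.** Let $y_1,\dots,y_m$ be distinct unit vectors, and let

$$F_i(z)=-\langle y_i,z\rangle+\psi_i(z),$$

where $\psi_i\in C^3$, $\psi_i(0)=0$, $\nabla\psi_i(0)=0$ and $\|\nabla^2\psi_i(0)\|\le1/4$. Then there is a compact star-shaped region $S=\{f\le1\}$, with $f\in C^2$ and $\nabla f\ne0$ on the boundary, such that $\varphi(0)=1$, $Y=\{y_1,\dots,y_m\}$, and for all small $\delta$

$$\operatorname{dist}(z,D(y_i,\delta))-1=(1+o(1))F_i(z)\qquad(z\to0).\tag{2.1}$$

If the $\psi_i$ are semialgebraic, $S$ can be taken semialgebraic. If they are $C^\infty$, its boundary can be taken $C^\infty$.

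*Proof.* Near $0$, the set $M_i=\{F_i=0\}$ is a $C^3$ hypersurface with unit normal $\nu=-\nabla F_i/\|\nabla F_i\|$, and $\nu(0)=y_i$. The eigenvalues $k$ of $d\nu(0)$ satisfy $|k|\le1/4$.

Hence $p\mapsto p+\nu(p)$ maps a small piece of $M_i$ onto a $C^2$ hypersurface $M_i'$ through $y_i$ with the same normals. Its principal curvatures at $y_i$ are $k/(1+k)$, of modulus at most $1/3$. For $z$ near $0$, the function $\|\cdot-z\|^2$ is therefore strictly convex in graph coordinates on a fixed small piece of $M_i'$.

Write $z=p+\tau\nu(p)$ with $p\in M_i$. The point $p+\nu(p)$ is critical for this function, so it is the nearest point, and its distance from $z$ is $1-\tau$. Also $F_i(z)=-(1+o(1))\tau$.

Taking $z=0$ shows that the piece meets $B(0,1)$ only at $y_i$. Near $y_i$ it is the radial graph of a function on the unit sphere. Glue these functions to the constant $2$ by a partition of unity, chosen semialgebraic of class $C^2$, or $C^\infty$, as required. The resulting function $\varrho$ exceeds $1$ except at the $y_i$. Put $f(z)=(\|z\|/\varrho(z/\|z\|))^4$ and $f(0)=0$. □

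For these regions, (2.1) shows that $Z\subset Y$ certifies $0$ if and only if the system

$$F_i(z)>0,\qquad y_i\in Z,\tag{2.2}$$

has no solution near $0$.

**Theorem 2.2.** There are regions as in Lemma 2.1 with the following properties.

(i) $n=3$, $S$ is semialgebraic and $x$ is locally optimal, but no set of at most seven touching points certifies $x$.

(ii) For any $n\ge4$ and $0<c\le1/200$: $S$ is semialgebraic and (1.8) holds, but every certifying set has at least $C_n^{-1}c^{-(n-3)/2}$ points.

(iii) For any $k\ge2$: $n=3$, the boundary is $C^\infty$ and $x$ is locally optimal, but every certifying set has at least $3k$ points.

*Proof.* Write $z=(w,t)\in\mathbf R^2\times\mathbf R^{n-2}$ and put $b=1/100$.

(i) Let $(w_1',w_2')$ be the coordinates of $w$ in axes turned by $\pi/4$, and let $t_\pm=\max(\pm t,0)$. Take the eight semialgebraic $C^3$ functions

$$\pm w_1+b(w_2^2-t_+^8)+3t_-^4,\qquad \pm w_2+t_+^4+3t_-^4,$$

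$$\pm w_1'+b(w_2'^{\,2}-t_-^8)+3t_+^4,\qquad \pm w_2'+t_-^4+3t_+^4 .$$

For $t\ge0$, positivity of the second pair forces $|w_2|<t^4$, and then the first pair has negative sum. For $t\le0$ the same argument applies to the last four functions. So $0$ is locally optimal.

For small $t>0$, the last four functions are positive whenever $\|w\|\le2t^4$. At each of the points

$$w=(\pm t^4,0),\qquad w=(0,\pm2t^4),$$

exactly one of the first four functions fails to be positive, and it is a different one at each point. So none of the first four can be omitted from (2.2). By symmetry, neither can any of the last four.

For (ii) and (iii), take pairwise disjoint triples $T_1,\dots,T_k$ of unit vectors in the $w$-plane, each forming an equilateral triangle. For $y\in T_j$ put $F_y=-\langle y,w\rangle+\chi_j(t)$, with $\chi_j$ chosen below. Then

$$\min_{y\in T_j}F_y\le\chi_j(t)-\|w\|/2 .\tag{2.3}$$

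(ii) Put $\varepsilon=\sqrt{c/b}$, so that $\varepsilon^2\le1/2$. Let $\theta_1,\dots,\theta_k$ be an $\varepsilon$-net of the unit sphere of $\mathbf R^{n-2}$, and set

$$\chi_j(t)=b\big((1-2\varepsilon^2)\|t\|^2-\langle\theta_j,t\rangle^2\big)=b\|t\|^2\big(\sin^2\angle(t,\theta_j)-2\varepsilon^2\big).$$

The Hessians have norm at most $2b$, and $\min_j\chi_j(t)\le-c\|t\|^2$. By (2.3), $\min_yF_y\le-c\|z\|^2$ near $0$. By (2.1), $\varphi(z)\le1-(2+o(1))c\|z\|^2$, which gives (1.8).

Let $Z$ certify $0$. Every unit $\theta\in\mathbf R^{n-2}$ must satisfy $\sin^2\angle(\theta,\theta_j)\le2\varepsilon^2$ for some $j$ with $T_j\cap Z\ne\emptyset$. Otherwise all points $(0,s\theta)$, $s>0$, would solve (2.2). So at most $2|Z|$ caps of radius $O(\varepsilon)$ cover a sphere of dimension $n-3$. Comparing volumes gives $|Z|\ge C_n^{-1}\varepsilon^{-(n-3)}$.

(iii) Let $\omega_j\ge0$ be a smooth $k$-periodic function vanishing exactly on $[j-1,j]+k\mathbf Z$. Put $\chi_j(t)=\exp(-1/t^2)\,\omega_j(1/t)$ and $\chi_j(0)=0$. For every $t$ some $\chi_j(t)$ vanishes, so $0$ is locally optimal by (2.3).

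For each $j$ there are arbitrarily small $t$ at which only $\chi_j$ vanishes. For such $t$, for $y\in T_j$ and for small $s>0$, every function except $F_y$ is positive at $(sy,t)$. So no touching point can be omitted. □

**Remark 2.3.** The examples can be built from just the two types treated in [1]. Replace each $F_i(z)$ by $F_i(z-\|z\|^2v)$, where $v$ lies in the $w$-plane, $\|v\|=1/10$, and $|\langle y_i,v\rangle|\ge1/30$ for all $i$. In (i), take $v$ at angle $\pi/8$ to the $w_1$-axis. In (ii) and (iii), choose every triple with a vertex within angle $\pi/20$ of $v$.

The substitution is a local diffeomorphism whose derivative at $0$ is the identity, so all the conclusions persist. It adds $2\langle y_i,v\rangle I$ to Hessians of norm at most $1/50$, making them definite and of norm less than $1/4$. Every touching point is then of closed type or of strict open type. Thus merely mixing the two types destroys the bound $2n$ implied by [1]. It rises to eight for tame regions in $\mathbf R^3$, and for $n\ge4$ no bound depending only on $n$ exists.

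**Remark 2.4.** Theorems 1.7 and 1.9 bound the number of boundary pieces that must be examined. They do not turn that examination into a test on finitely many derivatives, and in general no such test exists. In Lemma 2.1 take

$$F_1=z_n,\qquad F_2=-z_n+\psi(z_1,\dots,z_{n-1}),$$

with $\psi$ any $C^\infty$ function vanishing to third order at $0$. Then $0$ is locally optimal if and only if $\psi\le0$ near $0$.
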